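# THE EULER APPROXIMATION IN STOCHASTIC OPTIMAL CONTROL WITH ALMOST SURE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler approximation of a control problem in which the coefficients are random, the control is adapted to a general filtration, and the state obeys inequality constraints at all times with probability one. The state equation is an ordinary differential equation, affine in the control, and the cost is quadratic in the control. The data are bounded and smooth in the state near the constraint set, they have the time regularity of an Itô process, and the constraints satisfy an independence condition. Without convexity, we show that every optimal control has a multiplier with a bounded density, apart from a bounded atom at the final time, and that the error in the optimal value is $O(h)$. If the Lagrangian has global quadratic growth, as it does in convex problems, then the root mean square error in the control and the state at the mesh points is $O(h^{3/4})$. A scalar convex example, in a filtration with jumps, shows that the exponent $3/4$ is sharp for the control.

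## 1. Introduction

Error estimates for deterministic control problems with state constraints rest on a regularity theorem. Hager [11] showed, for convex problems with independent active constraints, that the optimal control is Lipschitz continuous and that the multiplier, a priori a measure, has a bounded density inside the time interval. Dontchev and Hager [6] proved a discrete counterpart and deduced that the Euler approximation of a nonlinear problem has error $O(h)$ in $L^2$ near a coercive solution. Bonnans and Festa [4] obtained this order in the uniform norm under assumptions on the contact set.

In this paper the data are random and the control may not anticipate them. A typical example is a storage device whose level must remain between two bounds while the price and the inflow fluctuate. The Euler approximation is then a multistage stochastic program. It cannot be analyzed path by path, and the optimal control is no longer Lipschitz continuous, since it has a martingale part.

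We consider dynamics that are affine in the control and costs that are quadratic in it. Under smoothness and independence assumptions, we show that the bound for the multiplier survives, and that the optimal value is approximated with order one. Neither result requires convexity or a Markov structure. The first-order estimate for the control does not survive, even at the mesh points. Under a coercivity condition that includes the convex case, the worst-case order there is exactly $3/4$.

The exponent has a simple explanation. News arriving between two mesh points may displace the optimal state by an amount of order $h$ that the scheme does not see. Near the boundary, this discrepancy must be removed in a time of order $\sqrt h$ by a control of size $\sqrt h$, which adds $h^{3/2}$ to the squared error. The difficulty is to show that no accumulation of such events does more harm.

We now review related work on stochastic problems. Duality for convex problems goes back to Bismut [2], and multipliers for almost sure constraints in discrete time to Rockafellar and Wets [16]. More recent treatments of almost sure constraints include a level set formulation [3], a regularization for partial differential equations [10], and a multiplier method for linear-quadratic trading and storage models [1]. Convergence rates are known for constraints in expectation [15]. For controlled diffusions without state constraints, piecewise constant policies approximate the value with order $1/4$, see [12], which improves [14]. Bounded reflection densities occur for backward equations [7], where the constraint acts on the backward variable. We know of no earlier counterpart of our error estimates for adapted controls under almost sure state constraints.

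Our approach takes two ideas from [5], [6], and [11]. One is to bound the multiplier by a second difference of the active constraints, and the other is to reach the continuous problem through the discrete one. The second difference is now taken under a conditional expectation, which removes the martingale part. For the error in the control we compare, as Falk [9] does, with a feasible point that nearly satisfies complementary slackness. Interpolation does not supply such a point, because the discrete state is determined one step in advance. The main new tool is a nonanticipative one-sided approximation, built from a square root feedback. We discretize only time, and we do not treat a Brownian term acting directly on the constrained state.

Section 2 states the results. Sections 3 and 4 collect estimates for sampled controls and for the restoration of feasibility. Sections 5 and 6 prove the regularity theorem and the estimate for the value. Section 7 constructs the one-sided approximation, Section 8 proves the estimate for the control, and Section 9 gives the example.

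## 2. The problem and its discretization

Let $(\mathcal F_t)$ be a complete, right continuous filtration on a probability space, and let $E_t$ denote expectation conditional on $\mathcal F_t$. A control is a progressively measurable process $u$ in $\mathbf R^d$ with $\|u\|^2=E\int_0^1|u|^2dt<\infty$. We consider the problem

$$
\begin{aligned}
&\text{minimize}\quad J(u)=E\int_0^1\Big(\tfrac12|u(t)|^2+\varphi(t,x(t))\Big)dt\\
&\text{subject to}\quad \dot x=f(t,x,u):=a(t,x)+B(x)u,\quad x(0)=x^0,\\
&\qquad\qquad\quad\ g(x(t))\le0\ \text{ for all }t\in[0,1],\text{ almost surely.}
\end{aligned}\tag{1}
$$

Here $g:\mathbf R^n\to\mathbf R^k$ and $B$ are deterministic, $a$ and $\varphi$ are progressively measurable for each $x$, and $x^0$ is a point of $S=\{x:g(x)\le0\}$. The infimum in (1) is denoted by $V$. The symbol $\nabla$ denotes differentiation in $x$, and relations between random variables hold almost surely.

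**Smoothness.** *The data are twice continuously differentiable in $x$, and $a$ and $B$ are uniformly Lipschitz continuous in $x$. On each set $\{x:\operatorname{dist}(x,S)\le r\}$, the functions $a,\varphi,B$ and the first two derivatives of $a,\varphi,B,g$ are bounded by a deterministic constant, and each $F\in\{a,\nabla a,\varphi,\nabla\varphi\}$ satisfies*

$$
|E_sF(t,x)-F(s,x)|+E_s|F(t,x)-F(s,x)|^2\le c(t-s),\qquad s\le t.\tag{2}
$$

By approximation with simple random variables, (2) also holds when $x$ is $\mathcal F_s$-measurable with values in such a set. Condition (2) is satisfied by data that are uniformly Lipschitz continuous in time. It is also satisfied by smooth functions, with bounded derivatives, of $(t,x)$ and of an Itô process with bounded coefficients.

**Independence.** *There are $\beta,\varepsilon>0$ such that, with $\mathcal A(x)=\{j:g_j(x)\ge-\varepsilon\}$,*

$$
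|B(x)^{\mathsf T}\nabla g(x)^{\mathsf T}\lambda|\ge\beta|\lambda|\tag{3}
$$

*for every $x\in S$ and every $\lambda\in\mathbf R^k$ supported on $\mathcal A(x)$.*

Let $h=1/N$, $t_i=ih$, $E_i=E_{t_i}$, and $x_i'=(x_{i+1}-x_i)/h$. A sequence is identified with the step function that equals its $i$-th element on $[t_i,t_{i+1})$ and its $N$-th element, if there is one, at $t=1$. A discrete control has $\mathcal F_{t_i}$-measurable elements $u_i$. A sequence $z$ is *predictable* if $z_0$ is deterministic and $z_{i+1}$ is $\mathcal F_{t_i}$-measurable. The Euler discretization of (1) is

$$
\begin{aligned}
&\text{minimize}\quad J_h(u)=E\sum_{i=0}^{N-1}h\Big(\tfrac12|u_i|^2+\varphi(t_i,x_i)\Big)\\
&\text{subject to}\quad x_i'=f(t_i,x_i,u_i),\quad x_0=x^0,\quad g(x_{i+1})\le0,\quad 0\le i<N.
\end{aligned}\tag{4}
$$

Its value is denoted by $V_h$. Observe that the discrete state is predictable.

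Throughout, $c$ is a generic constant, independent of $h$ and of the filtration, and $h$ is sufficiently small. In a lemma with a parameter $R$, both $c$ and the bound on $h$ may depend on $R$. Integrals without limits are taken over $[0,1]$. The Hamiltonian is

$$H(t,x,u,p)=\tfrac12|u|^2+\varphi(t,x)+p^{\mathsf T}f(t,x,u).$$

**Theorem 2.1.** *Suppose that Smoothness and Independence hold.*

(a) *Problem (4) has a solution. For every solution $(x,u)$ there are an adapted sequence $p_0,\dots,p_{N-1}$ and $\mathcal F_{t_{i-1}}$-measurable vectors $m_i$, $1\le i\le N$, such that, with $K_i=\nabla g(x_i)$ and $B_i=B(x_i)$,*

$$
p_{i-1}=E_{i-1}\big[p_i+h\nabla H(t_i,x_i,u_i,p_i)\big]+K_i^{\mathsf T}m_i\quad(0<i<N),\qquad p_{N-1}=K_N^{\mathsf T}m_N,\tag{5}
$$

$$
u_i=-B_i^{\mathsf T}p_i,\qquad m_i\ge0,\qquad m_i^{\mathsf T}g(x_i)=0.\tag{6}
$$

*Moreover, $|u_i|+|p_i|+|m_N|\le c$, and*

$$
|m_i|+|E_{i-1}u_i-u_{i-1}|\le ch,\qquad 0<i<N.\tag{7}
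$$

(b) *If $(x^*,u^*)$ is a solution of (1), then there are a progressively measurable $\mu\ge0$, an $\mathcal F_{1-}$-measurable $\eta\ge0$, and a right continuous process $p$, all bounded by $c$, such that*

$$
p(t)=E_t\Big[\nabla g(x^*(1))^{\mathsf T}\eta+\int_t^1\big(\nabla H(s,x^*,u^*,p)+\nabla g(x^*)^{\mathsf T}\mu\big)ds\Big],\tag{8}
$$

$$
u^*=-B(x^*)^{\mathsf T}p\ \text{ and }\ \mu^{\mathsf T}g(x^*)=0\ \text{ a.e.},\qquad \eta^{\mathsf T}g(x^*(1))=0.\tag{9}
$$

**Theorem 2.2.** *If Smoothness and Independence hold, then*

$$|V_h-V|\le ch,$$

*whether or not (1) has a solution. If, in addition, $u^*$ is a solution and $J(u)\ge V+\alpha\|u-u^*\|^2$ for some $\alpha>0$ and all bounded feasible $u$, then $\|u^h-u^*\|\le c\sqrt h$ for every solution $u^h$ of (4).*

Neither order can be improved. For the value this is seen from $\varphi(t,x)=t$, and for the control from Section 9.

A better estimate holds at the mesh points. We always use the right continuous version of $u^*$ given by (9). Let $\pi$ be the random measure consisting of $\mu\,dt$ and the mass $\eta$ at $t=1$, and define the Lagrangian

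$$L(u)=J(u)+E\int g(x)^{\mathsf T}d\pi.$$

**Coercivity.** *Problem (1) has a solution $u^*$, with multipliers as in Theorem 2.1(b), and there is $\alpha>0$ such that $L(u)\ge L(u^*)+\alpha\|u-u^*\|^2$ for all bounded controls $u$.*

In contrast to the condition of the same name in [6], this one is global. It holds with $\alpha=1/2$ if $a$ is affine in $x$, $B$ is constant, and $\varphi$ and the $g_j$ are convex in $x$. In that case a solution exists by weak compactness, and the inequality follows from (22) below.

**Theorem 2.3.** *If Smoothness, Independence, and Coercivity hold, then every solution $(x^h,u^h)$ of (4) satisfies*

$$
\Big(E\sum_{i=0}^{N-1}h|u_i^h-u^*(t_i)|^2\Big)^{1/2}+\Big(E\max_i|x_i^h-x^*(t_i)|^2\Big)^{1/2}\le ch^{3/4}.\tag{10}
$$

**Theorem 2.4.** *There is a scalar problem satisfying all three assumptions, with $\dot x=u$, $S=[0,5]$, and $\varphi$ linear in $x$ and smooth in $t$ along every path, for which the first term of (10) is at least $c^{-1}h^{3/4}/|\log h|$ for all small $h$.*

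The filtration in this example has jumps. We make no claim of sharpness for data driven by a smooth diffusion in its own filtration.

## 3. Approximation preliminaries

Smoothness and Independence are assumed from now on. We first show that a bound on the conditional drift of a bounded process controls its oscillation.

**Lemma 3.1.** *Let $T$ be either $[0,1]$ or a refinement of the mesh. Let $X$ be adapted, with $|X|\le R$ and $|E_sX(t)-X(s)|\le R(t-s)$ for $s\le t$ in $T$. Then there are $\mathcal F_{t_i}$-measurable $\kappa_i$ such that*

$$
E_i|X(t)-X(t_i)|^2\le\kappa_i\quad\text{for }t\in T\cap[t_i,t_{i+1}],\qquad E\Big(\sum_i\kappa_i\Big)^2\le c.
$$

*Proof.* We have

$$E_i|X(t)-X(t_i)|^2\le E_i|X(t)|^2-|X(t_i)|^2+2R^2h$$

and $|X(t)|^2\le E_t|X(t_{i+1})|^2+2R^2h$. Hence we may take $\kappa_i=E_i|X(t_{i+1})|^2-|X(t_i)|^2+4R^2h$. These variables are nonnegative, and $E_l\sum_{i\ge l}\kappa_i\le5R^2$. Therefore $E(\sum\kappa_i)^2\le2E\sum_l\kappa_l\sum_{i\ge l}\kappa_i\le50R^4$. $\square$

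For a control $u$, let $u^\flat$ be the discrete control with elements $u(t_i)$. We call $u$ *regular on the mesh*, with constant $R$, if

$$
|u|\le R,\qquad \|u-u^\flat\|^2\le Rh,\qquad |E_iu(t)-u(t_i)|\le Rh\quad\text{for }t_i\le t<t_{i+1}.
$$

Bounded discrete controls are regular. So are the processes of Lemma 3.1, extended as step functions when $T$ is finite, and so is the sum of two regular controls. The martingale cancellation in the next proof is familiar from the Euler method for random differential equations [13].

**Lemma 3.2.** *Let $u$ be regular with constant $R$. Let $x$ be its state, and let $\tilde x$ be the Euler state of $u^\flat$. Then*

$$E\sup_t|x(t)-\tilde x(t)|^2\le ch^2,\qquad |J(u)-J_h(u^\flat)|\le ch.$$

*Proof.* Both states are bounded, and $x$ is Lipschitz continuous. By (2) and regularity, the local errors

$$d_i=\int_{t_i}^{t_{i+1}}\big(f(t,x(t),u(t))-f(t_i,x(t_i),u(t_i))\big)dt$$

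satisfy $|E_id_i|\le ch^2$ and $\sum E|d_i|^2\le ch^2$. Doob's inequality gives $E\max_l|\sum_{i<l}d_i|^2\le ch^2$, and the discrete Gronwall inequality gives the first estimate. The second follows from the first, from (2) for $\varphi$, and from the identity

$$E|u(t)|^2-E|u(t_i)|^2=E|u(t)-u(t_i)|^2+2E\,u(t_i)^{\mathsf T}\big(E_iu(t)-u(t_i)\big).\qquad\square$$

## 4. Restoration of feasibility

From any point of $S$, feasibility can be maintained with a bounded control. In discrete time, take the control of least norm with $\nabla g_j(x)f(t_i,x,u)=-1$ for $j\in\mathcal A(x)$. In continuous time, use the same feedback, with the index set frozen on successive intervals of a fixed short length. We call this the *safe control*.

The next lemma is a nonlinear, nonanticipative relative of [6, Lemma 7.1]. It realizes a prescribed slack $z$ by a feasible control. It is stated for discrete and continuous time together. For $h=0$, primes are time derivatives, and "predictable" means adapted and absolutely continuous.

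**Lemma 4.1.** *Let $u$ be a control with state $x$, not necessarily feasible. Let $z\ge0$ be predictable, with $z(0)=-g(x^0)$ and $\int(|u|^2+|z'|^2)\le R$. Put*

$$
r=z+g(x),\qquad e=\sum_j|r_j'|\,1_{\{z_j\le3\varepsilon/4\}},\qquad D=\sup_t|r|+\int e,\qquad w=1+|u|+|z'|.
$$

*Then there is a feasible pair $(\bar x,\bar u)$ such that*

$$
|\bar u|\le cw,\qquad|\bar u-u|\le c(e+wD),\qquad -g_j(\bar x)\le c(z_j+D^2).\tag{11}
$$

*Proof.* Divide $[0,1]$ into windows of length between $\delta$ and $2\delta$, with endpoints on the mesh. The constant $\delta$ is fixed below. Write $s=-g(\bar x)$. At the start $\tau$ of a window, let $I=\{j:s_j(\tau)\le\varepsilon/2\}$, and let $b_j$ be the truncation of $s_j(\tau)-z_j(\tau)$ to $[-\delta,\delta]$. On the window we prescribe

$$
s_j(t)=\big[s_j(\tau)+z_j(t)-z_j(\tau)-\lambda(t)b_j\big]_+,\qquad j\in I,\tag{12}
$$

where $\lambda$ increases affinely from $0$ to $1$. Then $|s_j'|\le|z_j'|+1$.

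Put $\Gamma(t,y,u)=(g(y+hf(t,y,u))-g(y))/h$, which means $\nabla g(y)f(t,y,u)$ when $h=0$. Let $M$ consist of the rows of $\nabla g\,B$ at $\bar x(\tau)$ with indices in $I$. To realize (12), we take $\bar u=u+M^{\mathsf T}\theta$, where

$$\Gamma_I(t,\bar x,u+M^{\mathsf T}\theta)=-s_I'.$$

We have $MM^{\mathsf T}\ge\beta^2$ and $hw\le c\sqrt h$. So, while $\bar x$ stays within a fixed small distance of $\bar x(\tau)$, the left side is uniformly strongly monotone in $\theta$ on a ball whose radius is a large multiple of $w$. The equation has a unique solution in this ball, and

$$
|\bar u-u|\le c\,|\Gamma_I(t,\bar x,u)+s_I'|\le cw,\tag{13}
$$

with constants independent of $\delta$. For $h=0$, this feedback gives a differential equation with an integrable Lipschitz constant.

By (13), $\bar x$ moves by at most $c\sqrt\delta$ in a window. We fix $\delta$ so small that $\bar x$ remains within the required distance and each $s_j$ varies by at most $\varepsilon/8$. The construction then continues through every window. The control is adapted because $z$ is predictable. It is feasible by (12), and because $s_j\ge3\varepsilon/8$ for $j\notin I$.

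We prove the last two estimates in (11) path by path. They are trivial when $D$ exceeds a fixed constant, so suppose that $D$ is small. We show by induction over the windows that $|\bar x-x|\le cD$, and that $s_j=z_j$ at the end of the window for $j\in I$.

At the start of a window $|s-z|\le cD$, so no truncation occurs. Let $j\in I$. If the window is the first, or if $j$ belonged to the preceding index set, then $b_j=0$ and $s_j=z_j$ throughout. Otherwise $s_j\ge\varepsilon/4$ throughout, and the positive part in (12) has no effect. In both cases $s_j-z_j=(1-\lambda)b_j$, and $z_j\le5\varepsilon/8+cD\le3\varepsilon/4$. Since $\Gamma(t,x,u)+z'=r'$, the first inequality in (13) gives

$$|\bar u-u|\le c\,(w|\bar x-x|+e+D).$$

Gronwall's inequality completes the induction step. The number of windows is bounded, so the second estimate in (11) follows. Finally, at each time either $s_j=z_j$, or $s_j\ge\varepsilon/4$ and $|s_j-z_j|\le\varepsilon/8$. Hence $s_j\le2z_j$. $\square$

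**Lemma 4.2.** *For every feasible pair $(x,u)$ of (1), there are feasible pairs $(\bar x^h,\bar u^h)$ of (4) such that $\|\bar u^h-u\|\to0$, $\sup_t|\bar x^h-x|\to0$ in probability, and $J_h(\bar u^h)\to J(u)$.*

*Proof.* Switch to the safe control when $\int_0^t|u|^2$ reaches $R$. This alters $u$ on an event whose probability tends to zero as $R\to\infty$, and the altered controls converge to $u$ in norm. By a diagonal argument, we may assume that $\int|u|^2$ is bounded.

Let $u_0=0$, and for $i>0$ let $u_i$ be the average of $u$ over $[t_{i-1},t_i]$. Let $z_0=-g(x^0)$ and $z_{i+1}=-g(x(t_i))$. Along each path, the discrete controls converge to $u$ in $L^2$, and $z'$ converges to $-\frac d{dt}g(x)$ in $L^2$. By (2) and Gronwall's inequality, the Euler states converge to $x$ uniformly in probability. Thus $\int e^2$ and $D$ in Lemma 4.1 are bounded and tend to zero in probability. The pairs supplied by that lemma have the stated properties. $\square$

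## 5. Regularity in discrete time

We now prove Theorem 2.1(a). The proof makes no use of (2) for $\varphi$ or $\nabla\varphi$, a fact needed in the next section.

*Existence.* We use the following theorem of Evstigneev [8]. If a jointly measurable function of the sample point and of $(u_0,\dots,u_{N-1})$, with values in $(-\infty,\infty]$, is bounded below and has compact sublevel sets in $u$, then its expectation attains a minimum over adapted sequences. We apply it to the sum in (4), redefined as $+\infty$ when a constraint is violated. The safe control shows that the minimum is finite.

Let $(x,u)$ be any solution. On any event in $\mathcal F_{t_i}$ we may switch to the safe control at time $t_i$. Since $\varphi$ is bounded on $S$, optimality gives

$$
E_i\sum_{l\ge i}h|u_l|^2\le c.\tag{14}
$$

In particular, $u$ is bounded for fixed $h$, and $|x_{i+1}-x_i|\le c\sqrt h$. By (3), the rows of $K_{i+1}B_i$ with indices in $\mathcal A(x_{i+1})$ are uniformly independent. They are also $\mathcal F_{t_i}$-measurable.

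*Multipliers.* For a bounded discrete control $v$, let $\xi$ solve

$$\xi_i'=\nabla f(t_i,x_i,u_i)\xi_i+B_iv_i,\qquad \xi_0=0.$$

By the choice of $v_i$ we can prescribe $(K_{i+1}\xi_{i+1})_j$ for $j\in\mathcal A(x_{i+1})$. Let $v^\circ$ make all these components equal to $-1$.

Fix $\vartheta\in(0,\varepsilon]$, and suppose that $(K_i\xi_i)_j\le0$ whenever $g_j(x_i)\ge-\vartheta$. For each $\rho>0$, the control $u+s(v+\rho v^\circ)$ is feasible for small $s>0$, since the Taylor remainders have deterministic bounds. Hence $J_h'(u)v\ge0$.

We construct $p_i$ and $m_{i+1}$ by backward induction. Put

$$q=E_i\big[p_{i+1}+h\nabla H(t_{i+1},x_{i+1},u_{i+1},p_{i+1})\big],$$

with $q=0$ for $i=N-1$. Take $v_l=0$ for $l<i$, and let $v_i$ lie in the cone

$$\{v:(K_{i+1}B_iv)_j\le0\text{ whenever }g_j(x_{i+1})\ge-\vartheta\}.$$

For $l>i$, choose $v_l$ so that $K_{l+1}\xi_{l+1}$ vanishes on $\mathcal A(x_{l+1})$. Summation by parts, using (5) and (6) at the later levels, gives

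$$0\le J_h'(u)v=hE\,(u_i+B_i^{\mathsf T}q)^{\mathsf T}v_i.$$

Taking for $v_i$ the projection of $-(u_i+B_i^{\mathsf T}q)$ onto the cone, we find that this projection is zero. By Farkas' lemma,

$$u_i+B_i^{\mathsf T}(q+K_{i+1}^{\mathsf T}m_{i+1})=0,$$

where $m_{i+1}\ge0$ is supported on $\{j:g_j(x_{i+1})\ge-\vartheta\}$. By the independence of the rows, $m_{i+1}$ is unique, bounded, $\mathcal F_{t_i}$-measurable, and the same for all $\vartheta$. Letting $\vartheta\to0$ gives complementary slackness. With $p_i=q+K_{i+1}^{\mathsf T}m_{i+1}$, we obtain (5) and (6).

*Uniform bounds.* Write $f_i=x_i'$ and $\gamma_i=(1+|u_i|)(1+|p_i|)$, so that $|f_i|^2\le c\gamma_i$. Let $0<i<N$. Feasibility and (6) imply that

$$m_i^{\mathsf T}\big(g(x_{i+1})-2g(x_i)+g(x_{i-1})\big)\le0.$$

We expand about $x_i$ and apply $E_{i-1}$. Since $m_i$ and $x_i$ are $\mathcal F_{t_{i-1}}$-measurable,

$$m_i^{\mathsf T}K_i(E_{i-1}f_i-f_{i-1})\le ch|m_i|(\gamma_{i-1}+E_{i-1}\gamma_i).$$

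On the other hand, $f_i=a(t_i,x_i)-B_iB_i^{\mathsf T}p_i$, so (2) and (5) give

$$E_{i-1}f_i-f_{i-1}=B_iB_i^{\mathsf T}K_i^{\mathsf T}m_i+O\big(h(\gamma_{i-1}+E_{i-1}\gamma_i)\big).$$

Combining these relations with (3) and (5), we obtain

$$
|m_i|+|p_{i-1}-E_{i-1}p_i|\le ch(\gamma_{i-1}+E_{i-1}\gamma_i).\tag{15}
$$

At the final time we expand $m_N^{\mathsf T}(g(x_{N-1})-g(x_N))\le0$. Since $h|f_{N-1}|^2\le c$, this gives $|B_{N-1}^{\mathsf T}K_N^{\mathsf T}m_N|^2\le c|m_N|$. Hence $|m_N|+|p_{N-1}|\le c$.

Let $P_i<\infty$ be the essential supremum of $|p_i|$. Summing (15), and using (14) with the Schwarz inequality, we have

$$P_i\le P_l+c\sqrt{t_l-t_i+h}\,\Big(1+\max_{i\le j\le l}P_j\Big),\qquad i\le l.$$

On intervals of a fixed short length the maximum can be absorbed into the left side. A bounded number of backward steps then gives $P_i\le c$ for all $i$. Now (7) follows from (15) and (6). $\square$

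## 6. The optimal value and regularity in continuous time

*Proof of Theorem 2.2.* We first show that $V_h\le V+ch$. Let $u$ be optimal on a refined mesh of size $h'=h/l$. By (7) and Lemma 3.1, $u$ is regular on both meshes. Apply Lemma 3.2 on each of them. If $\tilde x$ is the Euler state of $u^\flat$ on the coarse mesh, we obtain

$$J_h(u^\flat)\le V_{h'}+ch,\qquad E\max_{i,j}\,[g_j(\tilde x_i)]_+\le ch.$$

Use Lemma 4.1 for $u^\flat$ with $z_i=-g(\tilde x_i)+\max_{s\le i}[g(\tilde x_s)]_+$, where the maximum is taken by components. Here $r$ is nondecreasing, so $ED\le ch$. The resulting feasible control is bounded, and $\int|\bar u-u^\flat|\le cD$. Thus $V_h\le V_{h'}+ch$. By Lemma 4.2, $\limsup_{l\to\infty}V_{h'}\le V$.

For the opposite inequality, let $(x^h,u^h)$ solve (4). On $[t_i,t_{i+1})$ put $u(t)=u_i^h+b(t)$, where $b(t)$ is the solution of least norm of

$$\nabla g_j(x_i^h)\big(B(x_i^h)b+a(t,x_i^h)-a(t_i,x_i^h)\big)=0,\qquad j\in\mathcal A(x_i^h).$$

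By (2), $u$ is regular, and $u^\flat=u^h$. Let $x$ be its state, and let $\Delta=h+\sup_t|x-x^h|$. Lemma 3.2 gives $J(u)\le V_h+ch$ and $E\Delta^2\le ch^2$.

Let $z$ be the piecewise linear interpolant of $-g(x_i^h)$. It is adapted because $x^h$ is predictable. If $z_j(t)\le3\varepsilon/4$ with $t\in[t_i,t_{i+1})$, then $j\in\mathcal A(x_i^h)$, and the choice of $b$ gives $|\frac d{dt}(z_j+g_j(x))|\le c\Delta$. Hence Lemma 4.1, in continuous time, supplies a bounded feasible $\bar u$ with $|\bar u-u|\le c\Delta$. It follows that

$$V\le J(\bar u)\le V_h+ch,\qquad\|\bar u-u^h\|^2\le ch.$$

Under the growth condition, $\alpha\|\bar u-u^*\|^2\le J(\bar u)-V\le ch$, which proves the last assertion. $\square$

*Proof of Theorem 2.1(b).* Add $\psi(x-x^*(t))$ to $\varphi$, where $\psi(y)=|y|^2/(1+|y|^2)$. Let $(x^h,u^h)$ solve the modified discrete problem, to which Section 5 applies. By Lemma 4.2,

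$$J_h(u^h)+E\sum_ih\,\psi(x_i^h-x^*(t_i))\le V+o(1),$$

while $J_h(u^h)\ge V_h\ge V-ch$. Therefore $J_h(u^h)\to V$ and the added term tends to zero. The differences $(x^h)'$ are uniformly bounded, so along a subsequence $x^h\to x^*$ uniformly, almost surely.

The step processes $u^h_i$, $p^h_i$, and $m_i/h$ for $i<N$, with $m_0=0$, are uniformly bounded, as is $m_N$. Along a further subsequence they converge weakly in $L^2$ to limits $u^\circ$, $p$, $\mu$, and $\eta$. The first three are progressively measurable, and $\eta$ is $\mathcal F_{1-}$-measurable.

The control $u^\circ$ has state $x^*$, so $J(u^\circ)\ge V=\lim J_h(u^h)$. Hence $\|u^\circ\|\ge\lim\|u^h\|$, the convergence of $u^h$ is strong, and $u^\circ$ is optimal. Since $(u^\circ+u^*)/2$ has the same state, strict convexity gives $u^\circ=u^*$. By (5),

$$p_i^h=E_i\Big[K_N^{\mathsf T}m_N+\sum_{i<l<N}\big(h\nabla H_l+K_l^{\mathsf T}m_l\big)\Big],$$

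where the contribution of $\psi$ to $\nabla H_l$ tends to zero. In each product here and in (6), at most one factor converges only weakly. We test the displayed identity with $1_A1_{[s,s']}(t)$, where $A\in\mathcal F_r$ and $r<s$, and pass to the limit. This gives (8) for almost every $t$, and (6) gives (9). Finally, we replace $p$ by the right continuous version of the right side of (8). $\square$

By (2), (8), and (9), the three processes

$$p,\qquad u^*,\qquad q=-\nabla g(x^*)f(t,x^*,u^*)$$

satisfy the hypotheses of Lemma 3.1 with $T=[0,1]$. The process $q$ is the derivative of the slack $-g(x^*)$. Because of the atom $\eta$, we need one more estimate near the final time.

**Lemma 6.1.** *We have $E|q(1)-q(t)|^2\le c(1-t)$.*

*Proof.* Let $\tau=1-t$, $\eta_s=E_s\eta$, and $\varrho(\tau)^2=E|\eta-\eta_t|^2$. By (2) and (8), it suffices to show that $\varrho(\tau)\le c\sqrt\tau$ for small $\tau$. For such $\tau$, both $\eta$ and $\eta_s$, $s\ge t$, are supported on $\mathcal A(x^*(t))$. With $K=\nabla g(x^*(t))$ and $B=B(x^*(t))$, we have $p(s)=K^{\mathsf T}\eta_s+O(\tau)$. Hence

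$$g(x^*(1))=g(x^*(t))+\tau Ka(t,x^*(t))-\int_t^1KBB^{\mathsf T}K^{\mathsf T}\eta_s\,ds+Y,\qquad E|Y|^2\le c\tau^3.$$

By (9), $E(\eta-\eta_t)^{\mathsf T}g(x^*(1))\ge0$. The $\mathcal F_t$-measurable terms drop out of this expectation, and (3) gives

$$\beta^2\int_t^1E|\eta_s-\eta_t|^2ds\le c\tau^{3/2}\varrho(\tau).$$

For $s\ge1-\tau/2$ the integrand is at least $\varrho(\tau)^2-\varrho(\tau/2)^2$. Therefore $\varrho(\tau)\le\varrho(\tau/2)+c\sqrt\tau$. Since $\eta$ is $\mathcal F_{1-}$-measurable, $\varrho(0+)=0$, and iteration completes the proof. $\square$

## 7. One-sided approximation without anticipation

We now approximate a scalar slack by a nonnegative predictable sequence. Its differences must be close to the sampled derivative, and it must be small where the slack vanishes.

**Lemma 7.1.** *Let $z(t)=z(0)+\int_0^tq\ge0$, where $z(0)\le R$ is deterministic and $q$ is progressively measurable. Suppose that*

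$$|q|\le R,\qquad|E_sq(t)-q(s)|\le R(t-s),\qquad E|q(1)-q(s)|^2\le R(1-s)$$

*for $s\le t$. Then there is a predictable sequence $\bar z\ge0$ with $\bar z_0=z(0)$ and $\int|\bar z'|^2\le c$ such that*

$$
E\sum_ih|\bar z_i'-q(t_i)|^2+E\int\bar z\,1_{\{z=0\}}dt+E\,\bar z_N1_{\{z(1)=0\}}\le ch^{3/2}.\tag{16}
$$

*Proof.* *Step 1: the forecast.* Write the average of $q$ over $[t_i,t_{i+1}]$ as $\hat q_i+\xi_i$, where $\hat q_i$ is its conditional expectation at time $t_i$. Then $|\hat q_i-q(t_i)|\le Rh/2$. Define

$$\zeta(t)=z(t_i)+(t-t_i)\hat q_i+2Rh^2,\qquad t_i\le t<t_{i+1}.$$

We have $\zeta\ge2Rh^2$, and $\zeta$ jumps by $h\xi_i$ at $t_{i+1}$. For $t$ in this interval and $0\le l\le\tau:=1-t$, the inequality $E_iz(t+l)\ge0$ and the drift bound give

$$
\zeta(t)+l\hat q_i+2Rl^2\ge0.\tag{17}
$$

By continuity, this holds for all such $t$ and $l$ simultaneously. With $l=\min\{\sqrt\zeta,\tau\}$ and $\Lambda=2+2R$, it yields

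$$
\hat q_i\ge-(\Lambda-1)\sqrt\zeta-\zeta/\tau.\tag{18}
$$

*Step 2: the feedback.* On $[0,1-h]$, let $y$ solve

$$\dot y=\hat q-\Lambda(\sqrt y-\sqrt\zeta)-(y-\zeta)/\tau,\qquad y(0)=\zeta(0).$$

By (18), $\dot y\ge\sqrt\zeta-\Lambda\sqrt y-y/\tau$, so $y$ remains positive. Also, $y(t_{i+1})$ is $\mathcal F_{t_i}$-measurable. With $F(y)=\frac23y^{3/2}$, define

$$\Psi(\zeta,y)=F(\zeta)-F(y)-F'(y)(\zeta-y),\qquad W=\Psi(\zeta,y)+(y-\zeta)^2/\tau.$$

Put $r=\sqrt y$ and $s=\sqrt\zeta$. Between mesh points, differentiation and (18) give

$$\frac{d\Psi}{dt}=-\frac{(r-s)^2}{2r}\Big(\hat q+\Lambda(r+s)+\frac{(r+s)^2}{\tau}\Big)\le-(r-s)^2.$$

The derivative of the second term of $W$ is at most $-(y-\zeta)^2/\tau^2$.

At $t_{i+1}$, let $b_i=\zeta(t_{i+1}-)$. Since $E_i\xi_i=0$, and $b_i$ and $y(t_{i+1})$ are $\mathcal F_{t_i}$-measurable, the expected jump of $W$ does not depend on $y$. As $W(0)=0$, we obtain

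$$
\begin{aligned}
EW(1-h)&+E\int_0^{1-h}\Big((r-s)^2+\frac{(y-\zeta)^2}{\tau^2}\Big)dt\\
&\le\sum_{i=0}^{N-2}\Big(E\Psi(b_i+h\xi_i,b_i)+\frac{h^2E\xi_i^2}{1-t_{i+1}}\Big).
\end{aligned}\tag{19}
$$

*Step 3: the jumps.* Let $G$ be convex and locally Lipschitz continuous. Jensen's inequality and the drift bound give $EG(q(t))\le EG(q(t_{i+1}))+ch$ for $t\in[t_i,t_{i+1}]$. Averaging over $t$, we have

$$
EG(\hat q_i+\xi_i)-EG(\hat q_i)\le EG(q(t_{i+1}))-EG(q(t_i))+ch.\tag{20}
$$

For $G(q)=q^2$, this and the hypotheses give $\sum_{i\ge l}E\xi_i^2\le c(1-t_l)$. Grouping the indices dyadically, we see that the last terms in (19) sum to at most $ch^2|\log h|$.

For the first terms, we claim that $2b_i\ge h|\hat q_i|$ when $i\le N-2$. This is clear if $\hat q_i\ge0$. Otherwise it follows from (17) with $t\uparrow t_{i+1}$ and $l=h$, since $b_i\ge2Rh^2$. Thus the two positive numbers $b_i$ and $b_i+h\xi_i$ have sum at least $h(|\hat q_i|+|\xi_i|)/3$. For positive $A$ and $b$,

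$$\Psi(A,b)=\tfrac13(\sqrt A-\sqrt b)^2(2\sqrt A+\sqrt b)\le\frac{(A-b)^2}{\sqrt{A+b}}.$$

With $G(q)=|q|^{3/2}$, it follows that

$$\Psi(b_i+h\xi_i,b_i)\le\frac{ch^{3/2}\xi_i^2}{\sqrt{|\hat q_i|+|\xi_i|}}\le ch^{3/2}\big(G(\hat q_i+\xi_i)-G(\hat q_i)-G'(\hat q_i)\xi_i\big).$$

The last inequality holds because $G''\ge\frac34(|\hat q_i|+|\xi_i|)^{-1/2}$ between $\hat q_i$ and $\hat q_i+\xi_i$. By (20), the expectations telescope. Hence the right side of (19) is at most $ch^{3/2}$. In particular,

$$E\int_0^{1-h}|\dot y-\hat q|^2\le ch^{3/2}.$$

*Step 4: the sequence.* Put $\bar z_0=z(0)$, $\bar z_i=y(t_i)$ for $0<i<N$, and $\bar z_N=E_{N-1}z(1)$. The terms with $i<N-1$ in the first sum of (16) have just been estimated. The last one is at most $cEW(1-h)+ch^3$. The third term of (16) is at most $hE|\xi_{N-1}|\le ch^{3/2}$.

For the middle term, note that $q(t)=0$ for almost every $t$ with $z(t)=0$. At such a time in $[t_i,t_{i+1})$, $i<N-1$, the inequality $y\le2(r-s)^2+2\zeta$ gives

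$$\bar z_i\le2(r(t)-s(t))^2+h|\hat q_i-q(t)|+ch^2+\int_{t_i}^{t_{i+1}}\big(2|q-\hat q|+|\dot y-\hat q|\big).$$

By Lemma 3.1, $E\int|q-\hat q|\le c\sqrt h$, so these times contribute at most $ch^{3/2}$. If $z$ vanishes somewhere on the last interval, then $\bar z_{N-1}\le ch+\sqrt{hW(1-h)}$, and this interval contributes at most $ch^2$. This proves (16).

Finally, hold $\bar z$ constant from the first index $i$ at which $\sum_{l\le i}h|\bar z_l'-q(t_l)|^2>1$. The new sequence is predictable and satisfies $\int|\bar z'|^2\le c$. It differs from the old one only on an event of probability at most $ch^{3/2}$, where the random variables in (16) are now bounded. So (16) remains true. $\square$

## 8. Proof of Theorem 2.3

Let $\tilde u=(u^*)^\flat$, and let $\tilde x$ be its Euler state. Since $u^*$ is regular, Lemma 3.2 gives $E\sup_t|\tilde x-x^*|^2\le ch^2$. For a discrete control $u$ with Euler state $x$, define

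$$L_h(u)=J_h(u)+E\int g(x)^{\mathsf T}d\pi,\qquad \ell_h(v)=L_h(\tilde u+v)-L_h(\tilde u).$$

**Lemma 8.1.** *Let $v$ be a discrete control. If $\int|v|^2\le R$, then $\ell_h(v)\le c(h\|v\|+\|v\|^2)$. If $|v|\le R$ and Coercivity holds, then $\ell_h(v)\ge\alpha\|v\|^2-ch\|v\|$.*

*Proof.* Put $H_t(y)=H(t,y,u^*(t),p(t))$. For a function $F$ of the state, write $F[y,x]=F(y)-F(x)-\nabla F(x)(y-x)$. Define

$$Q(v,y,x)=E\int\Big(\tfrac12|v|^2+p^{\mathsf T}(B(y)-B(x))v+H_t[y,x]\Big)dt+E\int g[y,x]^{\mathsf T}d\pi.$$

If $\Delta$ is adapted and absolutely continuous, with $\Delta(0)=0$ and $E\int|\dot\Delta|<\infty$, then (8) gives

$$
E\int p^{\mathsf T}\dot\Delta\,dt=E\int\nabla H_t(x^*)\Delta\,dt+E\int(\nabla g(x^*)\Delta)^{\mathsf T}d\pi.\tag{21}
$$

Let $y$ be the state of $u^*+v$. For any bounded control $v$, discrete or not, the choice $\Delta=y-x^*$ and (9) give

$$
L(u^*+v)-L(u^*)=Q(v,y,x^*).\tag{22}
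$$

Next, let $\tilde y$ be the Euler state of $\tilde u+v$, and let $\Delta$ be the piecewise linear interpolant of $\tilde y-\tilde x$. It is adapted, with $|\Delta|\le c\int|v|$ and $|\dot\Delta|\le c(|v|+\int|v|)$. Add the left side of (21) to $\ell_h(v)$ and subtract the right side. On the left side we may replace $p(t)$ by $p(t_i)$ with error $O(h\|v\|)$, because $\dot\Delta$ is $\mathcal F_{t_i}$-measurable on the $i$-th interval. Using (9) at $t_i$, we obtain

$$
\begin{aligned}
\ell_h(v)={}&E\sum_ih\Big(\tfrac12|v_i|^2+p(t_i)^{\mathsf T}\big(B(\tilde y_i)-B(x^*(t_i))\big)v_i+H_{t_i}(\tilde y_i)-H_{t_i}(\tilde x_i)\Big)\\
&-E\int\nabla H_t(x^*)\Delta\,dt+E\int\big(g(\tilde y)-g(\tilde x)-\nabla g(x^*)\Delta\big)^{\mathsf T}d\pi+O(h\|v\|).
\end{aligned}
$$

We make four further replacements, each with error $O(h\|v\|)$.

1. Replace $x^*$ by $\tilde x$, using Lemma 3.2.
2. Replace $\Delta$ by the step function $\tilde y-\tilde x$. The two agree at $t=1$, and $\pi$ has a bounded density elsewhere.
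3. Replace $p(t_i)$ by $p(t)$, again by conditioning.
4. Replace $H_{t_i}$ by $H_t$.

To justify the last one, let $\kappa_i$ be given by Lemma 3.1 for the process $(p,u^*)$. The gradient $\nabla H_t$ consists of $\nabla\varphi$ and products of $p$ with $\nabla a$ and with $u^*$. So (2) gives $|E_i\nabla H_t(X)-\nabla H_{t_i}(X)|\le c(h+\kappa_i)$ for bounded $\mathcal F_{t_i}$-measurable $X$. The error is therefore at most

$$ch\,E\Big[\sup_t|\Delta|\Big(1+\sum_i\kappa_i\Big)\Big]\le ch\|v\|.$$

We conclude that $\ell_h(v)=Q(v,\tilde y,\tilde x)+O(h\|v\|)$. Since $Q(v,\tilde y,\tilde x)\le c\|v\|^2$, the first assertion follows.

If $v$ is bounded, then $u^*+v$ is regular, and Lemma 3.2 gives $E\sup_t|y-\tilde y|^2\le ch^2$. The gradients of $H_t[y,x]$ and $g[y,x]$ in $(y,x)$ are $O(|y-x|)$. Consequently $|Q(v,\tilde y,\tilde x)-Q(v,y,x^*)|\le ch\|v\|$. The second assertion follows from (22) and Coercivity. $\square$

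We now complete the proof of the theorem. By Section 6, Lemma 7.1 applies to each component of $z=-g(x^*)$. Use the resulting vector sequence $\bar z$ in Lemma 4.1, with the control $\tilde u$. We have $r_0=0$ and

$$r_i'=\bar z_i'-q(t_i)+O(h+|\tilde x_i-x^*(t_i)|).$$

Hence $E\int e^2+ED^2\le ch^{3/2}$. Each component $\pi_j$ is carried by $\{z_j=0\}$, and its density and its atom are bounded. So (11) and (16) give a feasible pair $(\bar x,\bar u)$ with $\int|\bar u|^2\le c$ and

$$\|\bar u-\tilde u\|^2-E\int g(\bar x)^{\mathsf T}d\pi\le ch^{3/2}.$$

Let $v=u^h-\tilde u$. From $J_h(u^h)\le J_h(\bar u)$ and the first part of Lemma 8.1,

$$\ell_h(v)-E\int g(x^h)^{\mathsf T}d\pi\le\ell_h(\bar u-\tilde u)-E\int g(\bar x)^{\mathsf T}d\pi\le ch^{3/2}.$$

By Theorem 2.1(a), $v$ is bounded. The second part of Lemma 8.1 therefore yields

$$
\|v\|^2-E\int g(x^h)^{\mathsf T}d\pi\le ch^{3/2},\tag{23}
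$$

where both terms on the left are nonnegative. Since $|x^h-\tilde x|\le c\int|v|$, estimate (10) follows. $\square$

The loss of order requires both the constraints and the randomness. Without constraints we may take $\bar u=\tilde u$, and the proof gives order one. For a trivial filtration $\xi_i=0$, so (16) holds with $h^2$, and the proof again gives the order found in [6].

## 9. An example

We prove Theorem 2.4. First fix a number $\delta\in(0,1/16]$. Let $\sigma$ be exponentially distributed with rate $1/2$, and toss an independent fair coin. The filtration reveals $\sigma$ when it occurs and the coin at time $\sigma+\delta$.

Put $b=\sqrt{2\delta+\delta^2}$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1/2]$ and $\int\chi=1$. Let

$$\theta=2(1+\delta)+b+(1-\sigma-\delta)$$

if $\sigma\le1/4$ and the coin shows tails, and let $\theta=0$ otherwise. The problem is

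$$\text{minimize}\quad E\int_0^1\Big(\tfrac12u^2+(1-\theta\chi(t))x\Big)dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=0,\quad0\le x\le5.$$

Since $\theta$ is $\mathcal F_{1/2}$-measurable, the cost is adapted. The three assumptions hold, with constants independent of $\delta$.

We exhibit the solution. Let $u^*=0$ if $\sigma>1/4$. If $\sigma\le1/4$, let

$$
u^*(t)=\begin{cases}
0,&t<\sigma,\\
1+t-\sigma,&\sigma\le t<\sigma+\delta,\\
-[\sigma+\delta+b-t]_+,&t\ge\sigma+\delta,\ \text{heads},\\
2(1+\delta)+b+\int_{\sigma+\delta}^t(1-\theta\chi),&t\ge\sigma+\delta,\ \text{tails}.
\end{cases}
$$

The state equals $b^2/2$ at time $\sigma+\delta$. After heads it returns to zero and stays there. After tails the control is concave and vanishes at $t=1$, so it is nonnegative. In all cases $0\le x^*<4$.

For the constraint $-x\le0$, take $\mu=1/2$ when $t<\min\{\sigma,1/4\}$, $\mu=1$ at the other times when $x^*=0$, and $\mu=0$ otherwise. The remaining multipliers are zero. The unit jump at $\sigma$ has rate $1/2$, and the jump at $\sigma+\delta$ has conditional mean zero. Therefore

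$$u^*(t)-\int_0^t(1-\theta\chi-\mu)\,ds$$

is a martingale. Since $u^*(1)=0$, conditions (8) and (9) hold with $p=-u^*$. By (22), $u^*$ is the unique solution.

For $t\le1/4$ in the second half of the $i$-th interval, the conditional variance of $u^*(t)$ given $\mathcal F_{t_i}$ is at least $h/c$ on $\{\sigma>t_i\}$. So every discrete control is at distance at least $\sqrt h/c$ from $u^*$. This shows that the control estimate in Theorem 2.2 is sharp.

Now suppose that $h/4<\delta\le h/2$, and consider only the indices with $t_{i+1}\le1/4$. The constant in (23) is independent of $\delta$, and the second term there gives

$$
\sum_ihE\big[x_i^h1_{\{\sigma>t_i\}}\big]\le ch^{3/2}.\tag{24}
$$

Let $A_i$ be the event that $t_i<\sigma<t_i+h/2$ and the coin shows heads. These events are disjoint, and their total probability is bounded away from zero. Also $E_i1_{A_i}\le ch1_{\{\sigma>t_i\}}$. By (24) and Markov's inequality,

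$$\sum_iP\big(A_i\cap\{x_i^h>h/16\}\big)\le c\sqrt h.$$

Hence the union of the events $A_i\cap\{x_i^h\le h/16\}$ has probability bounded away from zero.

On such an event the mesh misses the outward motion, since $\sigma+\delta<t_{i+1}$, but it samples the return. With $M=\lceil2/\sqrt h\,\rceil$,

$$\sum_{l=i}^{i+M}hu^*(t_l)=-b^2/2+O(h^{3/2})\le-h/4+O(h^{3/2}).$$

Since $x^h_{i+M+1}\ge0$ and $x_i^h\le h/16$, we have $\sum_{l=i}^{i+M}h(u_l^h-u^*(t_l))\ge h/8$. The Schwarz inequality gives

$$\sum_{l=i}^{i+M}h|u_l^h-u^*(t_l)|^2\ge\frac{(h/8)^2}{(M+1)h}\ge h^{3/2}/c.$$

Thus the squared error at the mesh points has expectation at least $h^{3/2}/c$ whenever $h/4<\delta\le h/2$.

To obtain a single problem for all meshes, let $\delta$ be $\mathcal F_0$-measurable and independent of $\sigma$ and the coin, with $P(\delta=2^{-l})$ proportional to $l^{-2}$ for $l\ge4$. Both the continuous and the discrete problem decompose according to the value of $\delta$. For each small $h$, one of these values lies in $(h/4,h/2]$, and its probability is at least $c^{-1}|\log h|^{-2}$. This proves Theorem 2.4. $\square$

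## References

[1] E. Abi Jaber, N. De Carvalho, and H. Pham, *Trading with propagators and constraints: applications to optimal execution and battery storage*, preprint, 2024.

[2] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl., **44** (1973), pp. 384–404.

[3] O. Bokanowski, A. Picarelli, and H. Zidani, *State-constrained stochastic optimal control problems via reachability approach*, SIAM J. Control Optim., **54** (2016), pp. 2568–2593.

[4] J. F. Bonnans and A. Festa, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., **55** (2017), pp. 445–471.

[5] A. L. Dontchev and W. W. Hager, *A new approach to Lipschitz continuity in state constrained optimal control*, Systems Control Lett., **35** (1998), pp. 137–143.

[6] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., **70** (2001), pp. 173–203.

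[7] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng, and M. C. Quenez, *Reflected solutions of backward SDE's, and related obstacle problems for PDE's*, Ann. Probab., **25** (1997), pp. 702–737.

[8] I. V. Evstigneev, *Measurable selection and dynamic programming*, Math. Oper. Res., **1** (1976), pp. 267–272.

[9] R. S. Falk, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp., **28** (1974), pp. 963–971.

[10] C. Geiersbach and M. Hintermüller, *Optimality conditions and Moreau–Yosida regularization for almost sure state constraints*, arXiv:2108.01391.

[11] W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., **17** (1979), pp. 321–337.

[12] E. R. Jakobsen, A. Picarelli, and C. Reisinger, *Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems*, Electron. Commun. Probab., **24** (2019).

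[13] P. E. Kloeden and R. M. S. Rosa, *Strong order-one convergence of the Euler method for random ordinary differential equations driven by semi-martingale noises*, preprint, 2023.

[14] N. V. Krylov, *Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies*, Electron. J. Probab., **4** (1999).

[15] L. Pfeiffer, X. Tan, and Y. Zhou, *Duality and approximation of stochastic optimal control problems under expectation constraints*, arXiv:2007.00561.

[16] R. T. Rockafellar and R. J.-B. Wets, *The optimal recourse problem in discrete time: $L^1$-multipliers for inequality constraints*, SIAM J. Control Optim., **16** (1978), pp. 16–36.
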